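# A NECESSARY AND SUFFICIENT DEPENDENCE CONDITION FOR STOCHASTIC APPROXIMATION IN HILBERT SPACE WITH STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $\{Y_n\}$ be strictly stationary with marginal law $\mu$. Consider the procedure $X_{n+1}=X_n-a_n\Phi(X_n,Y_n)$ in $\ell^2$, where $\Phi$ is Borel, uniformly Lipschitz in $x$, bounded at one point, and has a strongly monotone mean. We prove that $X_n$ converges in probability to the root, for all such $\Phi$ and all regular decreasing gains, if and only if two conditions hold. Bounded functions of one observation must obey the law of large numbers, and the $\mu$-singular part of the law of $Y_k$ given $Y_0,Y_{-1},\dots$ must vanish in mean as $k\to\infty$. The same conditions characterize convergence that is uniform over all finite dimensions. For gains $a_n\sim n^{-\gamma}$, $0<\gamma<1$, we find the critical exponent for convergence in a Cesàro sense. For Markov chains and any one regular gain sequence, the criterion is Harris recurrence.

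## 1. Introduction.

Let $H$ be a separable Hilbert space, $\{Y_n\}$ a sequence of observations, and $\Phi_n(x,y)$ Borel functions with values in $H$. To follow a solution $\theta_n$ of

$$M_n(x):=\mathrm E\Phi_n(x,Y_n)=0, \tag{1.1}$$

the method of Robbins and Monro [11] starts at a constant $X_1$ and computes

$$X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n). \tag{1.2}$$

Its classical theory rests on the identity

$$\mathrm E[\Phi_n(X_n,Y_n)\mid X_1,\dots,X_n]=M_n(X_n), \tag{1.3}$$

which dependent observations usually violate. Watanabe [16] proved convergence in $\mathbf R^N$ without (1.3). He assumed uniform mixing at a suitable rate, and bounded $\langle x-\theta_n,\Phi_n(x,y)\rangle$ from below by a finite sum of products of functions of $x$ and of $y$. We ask which property of the observations exactly replaces (1.3) when neither the dimension nor the number of these products is limited.

Many sufficient conditions are known. In $\mathbf R^N$, averaging conditions give convergence of bounded iterates [7], and boundedness follows when the field has a stable scaling limit [8]. Linear problems in Banach spaces are treated in [14] under averaging in operator norm. Finite-time bounds have been proved under mixing in total variation [1], [3], [4], [5], and under other forgetting conditions [6], [10]. Necessary and sufficient conditions are known for a given additive error sequence [15]. These do not answer our question, because the error in (1.2) depends on the iterate. We know of no earlier characterization in terms of the law of $\{Y_n\}$.

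For strictly stationary observations we obtain three results.

* Theorem 1 gives the characterization described in the Summary. Sufficiency needs only a first moment, and it allows moving roots and discontinuous fields having a locally Lipschitz minorant. The convergence is almost sure if $a_n=O(1/n)$. Necessity holds already for gradients of smooth losses with a strongly convex mean.
* The counterexample in Theorem 1 may need very slowly decreasing gains. Theorem 2 treats $a_n\sim n^{-\gamma}$, $0<\gamma<1$. The critical exponent for Cesàro convergence in probability is the exponent of the horizon over which $n$ observations predict the future.
* Theorem 3 shows that for a Markov chain the criterion is Harris recurrence, for each regular gain sequence separately and already for affine fields.

The criterion is not one of the usual mixing conditions. Every ergodic sequence with countably many values satisfies it, whereas a reversible chain with a spectral gap may violate it. For an ergodic real Gaussian sequence it is Szegő's condition. As in [16], no continuity in $y$ is assumed. Unlike [16], we need stationarity.

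The reason for necessity is as follows. If the past singles out a $\mu$-null set that future observations visit, the field can be altered near that set with almost no effect on its mean. The difficulty is to make one time-independent Lipschitz field keep the whole past in the iterate. Iterates that encode their sample have been used for lower bounds in convex optimization with independent data [2], [13]. Freezing the iterate over a block, as in our proof of sufficiency, is standard; see [1], [4].

Section 2 introduces the dependence coefficients and four lemmas. The hypotheses are listed in Section 3, the theorems are proved in Section 4, and Section 5 applies them to particular sequences.

## 2. Notations and lemmas.

Throughout, $\{Y_n\}_{n\in\mathbf Z}$ is strictly stationary, takes values in a standard Borel space, and has marginal law $\mu$. For a signed measure $\nu$ put $\|\nu\|=\sup_C|\nu(C)|$. Let $\Pi$ be the law of the past $\pi_n=(Y_n,Y_{n-1},\dots)$, and let $Q_k$ be the law of $(\pi_0,Y_k)$. Define

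$$s_k=\max\{Q_k(S):(\Pi\otimes\mu)(S)=0\}. \tag{2.1}$$

This is the expected mass of the $\mu$-singular part of $P(Y_k\in\cdot\mid\pi_0)$. Deleting the first entry of the past carries $Q_k$ to $Q_{k+1}$ and preserves $\Pi\otimes\mu$. Hence $s_k$ decreases to a limit $s$.

For $1\le n\le\infty$ put

$$b(n,m)=\mathrm E\Big\|\frac1m\sum_{k=1}^mP(Y_k\in\cdot\mid Y_j,\ -n<j\le0)-\mu\Big\|. \tag{2.2}$$

With $\bar Q_m=m^{-1}\sum_{k\le m}Q_k$, this equals the supremum of $\bar Q_m(S)-(\Pi\otimes\mu)(S)$ over Borel sets $S$ involving only the first $n$ entries of the past.

A *predictor of depth* $r$ is a random set
$$C_n=C(u(Y_n),\dots,u(Y_{n-r+1})),$$
where $u$ is a finite-valued Borel map and $C$ assigns a Borel set to each word of length $r$. Its *score* at a time $k>n$ is $1_{C_n}(Y_k)-\mu(C_n)$.

We write $t_n=a_1+\dots+a_n$. If $a_n$ is non-increasing, $t_n\to\infty$ and $x_k$ is bounded, summation by parts gives

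$$\liminf t_n^{-1}\sum_{k\le n}a_kx_k\ \ge\ \liminf n^{-1}\sum_{k\le n}x_k. \tag{2.3}$$

**LEMMA 1.** *Let $S$ be a Borel set of pairs $(\pi,y)$ involving only the first $n\le\infty$ entries of $\pi$, with sections $S_\pi$. For every $m$ and $\varepsilon>0$ there is a predictor of finite depth at most $n$ such that*
$$\mathrm E\mu(C_0\triangle S_{\pi_0})+\sum_{k=1}^mP(Y_k\in C_0\triangle S_{\pi_0})<\varepsilon .$$

PROOF. Approximate $S$, in the finite measure $\Pi\otimes\mu+\sum_{k\le m}Q_k$, by a finite union of finite-dimensional rectangles. Let $u$ label the atoms of the partition generated by their sides. ∎

**LEMMA 2.** *Suppose that $s=0$ and that $n^{-1}\sum_{k\le n}1_C(Y_k)\to\mu(C)$ in probability for every Borel set $C$. Then $b(\infty,m)\to0$.*

PROOF. Given $\varepsilon>0$, choose $j$ with $s_j<\varepsilon$. Approximating the density of the absolutely continuous part of $Q_j$, we can write
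$$Q_j=\sum_l(\varphi_l\Pi)\otimes(\psi_l\mu)+R,\qquad\|R\|<\varepsilon,$$
with finitely many bounded functions $\varphi_l,\psi_l$. Delete $k-j$ entries of the past. This gives the same representation of $Q_k$, with $\varphi_l$ replaced by $\mathrm E[\varphi_l(\pi_{k-j})\mid\pi_0]$.

The Cesàro means of these functions converge in $L^1$ by the mean ergodic theorem. Since $\varepsilon$ is arbitrary, $\{\bar Q_m\}$ is Cauchy in norm. By hypothesis its limit agrees with $\Pi\otimes\mu$ on rectangles, so it equals $\Pi\otimes\mu$. ∎

**LEMMA 3.** *Let $w_0\ge w_1\ge\dots>0$ satisfy $w_j\le\Gamma w_{2j}$, and put $T(j,I)=\sum_{j\le i<I}w_i$.*

(i) *Let $\{\zeta_i\}$ be non-negative and stationary, and let $\lambda>0$. With probability at least $1-\mathrm E\zeta_0/\lambda$,*
$$\sum_{j\le i<I}w_i\zeta_i\le\lambda\{jw_j+T(j,I)\}\quad\text{for all }0\le j<I. \tag{2.4}$$
*For each fixed $I$, with probability at least $1-2\mathrm E\zeta_0/\lambda$, these sums are at most $\lambda(\Gamma+1)T(j,I)$ for all $j<I$.*

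(ii) *Let $D_i$ be martingale differences with $|D_i|\le D$. Fix $i_0<I$ and $c,\varepsilon>0$. With probability at least $1-16D^2w_{i_0}/(c\varepsilon)$,*
$$\Big|\sum_{j\le i<I}w_iD_i\Big|\le\varepsilon+cT(j,I)\quad\text{for all }i_0\le j<I .$$

PROOF. (i) By the maximal ergodic inequality, all averages of $\zeta_0,\dots,\zeta_k$ are at most $\lambda$, except with probability $\mathrm E\zeta_0/\lambda$. Summation by parts with the non-increasing weights $\min(w_i,w_j)$ gives (2.4).

If $2j<I$, then $jw_j\le\Gamma T(j,I)$, and the second assertion follows from (2.4). If $2j\ge I$, the weights in the sum differ by a factor at most $\Gamma$. In that case apply the maximal inequality to $\zeta_{I-1},\zeta_{I-2},\dots$.

(ii) For $r\ge0$ let $j_r$ be the least $j\ge i_0$ with $T(j,I)\le2^{r+1}\varepsilon/c$. The sum starting at $j_r$ has variance at most $D^2w_{i_0}2^{r+1}\varepsilon/c$. Kolmogorov's inequality for martingales gives
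$$P\Big(\max_{j_r\le j<I}\Big|\sum_{j\le i<I}w_iD_i\Big|>2^r\varepsilon\Big)\le\frac{8D^2w_{i_0}}{c\varepsilon2^r}.$$
Sum over $r$. ∎

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. Let $0<\rho\le1$, and let $d,v$ be orthogonal vectors of a Euclidean space with $|d|\le1$ and $|v|=1$. The *bump with centre $d$, radius $\rho$ and direction $v$* is the function
$$(p,x)\longmapsto\rho p\,\langle v,x-pd\rangle\,\chi\big(|x-pd|^2/(\rho p)^2\big)\qquad(p>0),$$
extended by $0$ for $p\le0$.

**LEMMA 4.** *The gradient of a bump vanishes outside the cone $|x-pd|<\rho p$. It equals $(0,\rho pv)$ at points where $|x-pd|\le\rho p/2$ and $\langle v,x\rangle=0$. A finite sum of bumps with disjoint cones has a $c_0$-Lipschitz gradient, where $c_0$ is an absolute constant.*

PROOF. The first two assertions follow by differentiation. The function $t\langle v,x\rangle\chi(|x|^2/t^2)1_{t>0}$ is homogeneous of degree two and smooth away from the origin. Its Hessian is bounded independently of the dimension. A bump is its composition with the map $(p,x)\mapsto(\rho p,x-pd)$, which has norm at most $2$. Finally, at any two points at most two terms of the sum have a non-zero gradient. ∎

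## 3. Assumptions.

The gains are called *regular* if they satisfy A1 and A2.

**A1:** $a_n\ge a_{n+1}>0$, $\ a_n\to0$, $\ \sum a_n=\infty$.

**A2:** $a_{n+1}/a_n\to1$, $\ \Gamma:=\sup_na_n/a_{2n}<\infty$.

The convergence results use the following conditions. Here $\alpha>0$ is a constant, $K$ is a $\mu$-integrable function, and the $\theta_n$ are non-random.

**B1:** $|\Phi_n(x,y)|\le K(y)(1+|x-\theta_n|)$.

**B2:** There is a real Borel function $F$ with $F(0,y)=0$ such that

(i) $\langle x-\theta_n,\Phi_n(x,y)\rangle\ge F(x-\theta_n,y)$,

(ii) $\int F(z,y)\,\mu(dy)\ge\alpha|z|^2$,

(iii) $|F(z,y)-F(z',y)|\le K(y)(1+|z|+|z'|)|z-z'|$.

**B3:** $\varepsilon_n:=a_n^{-1}|\theta_{n+1}-\theta_n|\to0$.

The counterexamples in Theorems 1 and 2 lie in a much smaller class. A *problem of class* $\mathcal G(L)$ consists of a field $\Phi_n=\Phi=\nabla_xf$, not depending on $n$, and a starting point $X_1$, with these properties:

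* each $\Phi(\cdot,y)$ is $L$-Lipschitz;
* the mean field satisfies $\langle x-x',M(x)-M(x')\rangle\ge\frac12|x-x'|^2$;
* its root $\theta$ satisfies $|\Phi(\theta,y)|\le L$ and $|X_1-\theta|\le1$.

The conditions on the observations are these.

**C1:** $n^{-1}\sum_{k\le n}1_C(Y_k)\to\mu(C)$ in probability for every Borel set $C$.

**C2:** $s_k\to0$.

REMARKS. (1) The gains $cn^{-\gamma}$, $0<\gamma\le1$, are regular. Ergodicity implies C1.

(2) Suppose that $\Phi(\cdot,y)$ is $K(y)$-Lipschitz, $|\Phi(\theta,y)|\le K(y)$ and $\langle x-\theta,M(x)\rangle\ge\alpha|x-\theta|^2$. Then B1 to B3 hold with $F(z,y)=\langle z,\Phi(\theta+z,y)\rangle$. This covers $\mathcal G(L)$.

(3) The use of a regular minorant for a merely Borel field is taken from [16], as is B3. Our $F$ need not be a finite sum of products, and the second minorant used in Theorem 1 of [16] is not required.

## 4. Results.

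We begin with an estimate over one block. Enlarge $K$ so that $K\ge\max(1,\sup\varepsilon_n)$. Put
$$Z_k=X_k-\theta_k,\qquad K_k=K(Y_k),\qquad\kappa_R=\int_{K>R}K\,d\mu,$$
$$\nu(z)=(1+|z|^2)^{1/2},\qquad V=\log\nu,\qquad W(z)=|z|^2/\nu(z)^2.$$

**LEMMA 5.** *Assume* A1 *and* B1 *to* B3. *Let $\{Y_k\}$ be adapted to a filtration $\{\mathcal F_k\}$, and let $R\ge1$. For the block $n<k\le n+m$, with sums taken over this block, put*
$$a=a_{n+1},\qquad\sigma=\min\Big(1,a\sum K_k\Big),\qquad B=\Big\|\frac1m\sum P(Y_k\in\cdot\mid\mathcal F_n)-\mu\Big\|.$$
*Then*
$$V(Z_{n+m+1})-V(Z_{n+1})\le am\{-\alpha W(Z_{n+1})+\xi+D\}. \tag{4.1}$$
*Here $D$ is $\mathcal F_{n+m}$-measurable, $|D|\le4R$, $\mathrm E[D\mid\mathcal F_n]=0$, and*
$$\xi=2\kappa_R+\frac3m\sum K_k1_{K_k>R}+4RB+c_1R\sigma+2R\Big(1-\frac{a_{n+m}}a\Big)+\max\varepsilon_k, \tag{4.2}$$
*with an absolute constant $c_1$. Also $|W(Z_k)-W(Z_{n+1})|\le c_1\sigma$ throughout the block.*

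PROOF. By B1, $|Z_{k+1}-Z_k|\le3a_kK_k\nu(Z_k)$. Hence
$$V(Z_{k+1})-V(Z_k)\le3a_kK_k. \tag{4.3}$$
Put $J=F/\nu^2$, so that $|J|\le2K$. Concavity of the logarithm and B2(i) give
$$V(Z_{k+1})-V(Z_k)\le\frac{|Z_{k+1}|^2-|Z_k|^2}{2\nu(Z_k)^2}\le a_k\{-J(Z_k,Y_k)+\varepsilon_k+5a_kK_k^2\}. \tag{4.4}$$

Write $Z=Z_{n+1}$ and $J_R=J1_{K\le R}$. We claim that, for $k$ in the block,
$$V(Z_{k+1})-V(Z_k)\le a_k\{-J_R(Z,Y_k)+c_1R\sigma+\varepsilon_k+3K_k1_{K_k>R}\}. \tag{4.5}$$
If $K_k>R$ or $\sigma>1/10$, this follows from (4.3) when $c_1\ge50$.

If $\sigma\le1/10$, then
$$|Z_k-Z|\le3\sigma e^{3\sigma}\nu(Z)\le5\sigma\nu(Z)\le\nu(Z)/2.$$
By B2(iii), $|J(Z_k,y)-J(Z,y)|$ is then at most an absolute multiple of $K(y)\sigma$. When $K_k\le R$ we also have $a_kK_k^2\le R\sigma$, so (4.4) gives (4.5). The same bound on $|Z_k-Z|$ proves the assertion about $W$, which is trivial for $\sigma>1/10$.

Sum (4.5) and replace $a_k$ by $a$. This costs at most $2R(a-a_{n+m})$ in each term. Let $\bar J=m^{-1}\sum J_R(Z,Y_k)$ and $D=\mathrm E[\bar J\mid\mathcal F_n]-\bar J$. Since $Z$ is $\mathcal F_n$-measurable,
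$$\mathrm E[\bar J\mid\mathcal F_n]\ge\int J_R(Z,y)\,\mu(dy)-4RB\ge\alpha W(Z)-2\kappa_R-4RB.$$
This proves (4.1). ∎

The next lemma converts any scheme of prediction into a gradient field. Recording a block of $m$ observations reduces the size of the iterate only by a power of the ratio of $m$ to the gain, however long the stored past may be.

**LEMMA 6.** *Let $L\ge1$. Divide time into blocks $(n_i,n_{i+1}]$, $n_0=0$, of lengths $m_i\ge2$. Suppose that the gains are non-increasing and equal $\bar a_i\le(L+1)^{-2}$ on block $i$.*

*Let $u_i$ be finite-valued Borel maps, and call $u_i(Y_k)$ the letter at a time $k$ of block $i$. A history of level $i$ is a possible list of the letters at times $1,\dots,n_i$. Assign a Borel set $C_h$ to every history $h$, and put $g_h=1_{C_h}-\mu(C_h)$. Let $G_k=g_h(Y_k)$, where $h$ is the history observed before the block containing $k$.*

*Then there is a problem of class $\mathcal G(L+2)$ in $\ell^2$, with $\theta=0$ and $\Phi(0,y)=0$, such that for every $n$ and every sample path*
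$$\log|X_{n+1}|\ge\sum_{k\le n}a_k(LG_k-2)-c_2\sum_{i:\,n_{i+1}\le n}\log(m_i/\bar a_i). \tag{4.6}$$
*Here $c_2$ is an absolute constant. For each $n$, some finite-dimensional problem of class $\mathcal G(L+2)$ has the same root and the same iterates up to $X_{n+1}$.*

PROOF. (a) *Construction.* Let $h$ have level $i$, and omit the index $i$. Put
$$\delta=\frac{\bar a}{6(1+2c_0)m},\qquad\lambda_h(y)=1-\bar a+\bar aLg_h(y)\in[\tfrac12,\tfrac32].$$
For $0\le j\le m$ define $P_j$ and $r_j$ by $P_j(1\pm r_j)=(1\pm\delta)^j$. Then $r_0=0$ and $r_{j+1}=(r_j+\delta)/(1+\delta r_j)$. Since $m\delta\le1/4$,
$$1\le P_j\le2,\qquad0\le r_j\le\tfrac14,\qquad r_{j+1}-r_j\ge\delta/2. \tag{4.7}$$

Give $h$ a finite-dimensional *cell* with coordinates $x_h=(p_h,q_h,z_h)$. The first two are real. The vector $z_h$ has orthonormal basis vectors $e_{j,\ell}$, where $0\le j\le m-2$ and $\ell$ is a letter. The ratio $q_h/p_h$ will serve as a clock. Let $H$ be the orthogonal sum of all cells.

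For a word $\omega=(\ell_0,\dots,\ell_{m-2})$ put
$$z(\omega)=\frac{\delta^2}4\sum_{j=0}^{m-2}P_je_{j,\ell_j}.$$
The *children* of $h$ are the histories $(h,\omega,\ell)$ of the next level. We define two sums of bumps, both with $p=p_h$.

* $U_h'(x,y)$ has the further variables $(q_h,z_h)$. For each $j\le m-2$ it contains the bump with centre $(r_j,0)$, radius $\delta/4$ and direction $e_{j,u(y)}$.
* $U_h''(x,y)$ has the further variables $q_h$, $z_h$ and the $p$-coordinates of all children. For each $\omega$ it contains the bump with centre $(r_{m-1},z(\omega)/P_{m-1},0)$ and radius $\delta^2/16$. Its direction is the $p$-axis of the child $(h,\omega,u(y))$.

By (4.7), the cones within each sum are disjoint. Put $U_h=\delta(p_hq_h+U_h'+U_h'')$ and
$$f(x,y)=\sum_h\Big\{\tfrac12\big(1-Lg_h(y)\big)|x_h|^2-\frac{\lambda_h(y)}{\bar a}U_h(x,y)\Big\},$$
where $\bar a$ is the gain at the level of $h$. Let $X_1$ be the unit vector on the $p$-axis of the empty history.

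(b) *Constants.* By Lemma 4, the gradient of $\lambda_hU_h/\bar a$ is $\frac14$-Lipschitz, and it vanishes at the origin. The terms of even level involve pairwise disjoint sets of variables, as do those of odd level. Hence
$$\Phi(x,y)=\nabla_xf(x,y)=x-L\big(g_h(y)x_h\big)_h-\Psi(x,y),$$
where $\Psi(\cdot,y)$ is $\frac12$-Lipschitz and $\Psi(0,y)=0$. Each $g_h$ has mean zero. The problem therefore belongs to $\mathcal G(L+2)$.

(c) *The trajectory.* Call a cell *spent* if $p>0$ and $r_m\le q/p<1$, with the number $r_m$ of its own level. All bumps of a spent cell have zero gradient. We show by induction that at the start of each block:

* the cell of the observed history $h$ equals $(p^\circ,0,0)$ for some $p^\circ>0$;
* the cells of its ancestors are spent;
* all other cells vanish.

This holds initially. For an ancestor, whose parent is also spent or does not exist, one step has the form
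$$(p,q)\mapsto(\lambda'p+\eta q,\ \lambda'q+\eta p),\qquad0<\eta\le\tfrac32\delta<\tfrac12\le\lambda'.$$
This increases $q/p$ and keeps it below $1$, so ancestors remain spent. A vanishing cell can change only through the function $U''$ of its parent.

In the cell of $h$, a step of the current block is $x_h\mapsto\lambda_h(x_h+\nabla_{x_h}U_h)$. Let $\Lambda_j$ be the product of the first $j$ factors $\lambda_h(Y_k)$ in the block, and let $\ell_0,\ell_1,\dots$ be the observed letters. After $j\le m-1$ steps,
$$x_h=p^\circ\Lambda_j\Big(P_j,\ P_jr_j,\ \frac{\delta^2}4\sum_{l<j}P_le_{l,\ell_l}\Big). \tag{4.8}$$
Indeed, suppose (4.8) holds for some $j\le m-2$. Then $q_h/p_h=r_j$ and $|z_h|/p_h\le\sqrt m\,\delta^2/2\le\delta/8$. Only the $j$-th bump of $U_h'$ acts, and $z_h$ is orthogonal to its direction. By Lemma 4 it contributes $(\delta^2/4)p_he_{j,\ell_j}$ to $\nabla U_h$. The term $\delta p_hq_h$ advances the first two coordinates. This gives (4.8) for $j+1$.

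At the last step of the block, the state lies on the axis of the bump of $U_h''$ belonging to the observed word. No other bump acts. The observed child receives the $p$-coordinate
$$p^\circ\Lambda_mP_{m-1}\delta^3/16\ \ge\ p^\circ\Lambda_m\delta^3/16,$$
and $q_h/p_h$ becomes $r_m$. The induction is complete.

Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\bar a(L+1)^2\le1$, we have
$$\log\lambda_h\ge\bar a(Lg_h-2). \tag{4.9}$$
Also $\log(16/\delta^3)\le c_2\log(m/\bar a)$. Bounding $|X_{n+1}|$ from below by the current $p$-coordinate proves (4.6). For the last assertion, restrict $f$ to the finitely many cells of level at most $n$. ∎

We can now prove the main theorem.

**THEOREM 1.** *For a strictly stationary sequence $\{Y_n\}$ the following are equivalent.*

(i) C1 *and* C2 *hold.*

(ii) $b(\infty,m)\to0$ *as $m\to\infty$.*

(iii) *In every separable Hilbert space,* A1, A2 *and* B1 *to* B3 *imply $|X_n-\theta_n|\to0$ in probability.*

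(iv) *For all regular gains, all $L$ and all problems of class $\mathcal G(L)$ in $\ell^2$, $X_n\to\theta$ in probability.*

(v) *For all regular gains, all $L$ and all $\varepsilon>0$, $\ \sup P(|X_n-\theta|>\varepsilon)\to0$, where the supremum is over all finite-dimensional problems of class $\mathcal G(L)$.*

*If these conditions hold and $\sup na_n<\infty$, the convergence in* (iii) *is almost sure.*

*If* C2 *fails, there are regular gains and a problem of some class $\mathcal G(L)$ in $\ell^2$, with $\Phi(\theta,y)=0$ for all $y$, such that $|X_n|\to\infty$ with positive probability. This probability is one when $\{Y_n\}$ is ergodic.*

PROOF. Lemma 2 shows that (i) implies (ii), and Remark (2) shows that (iii) implies (iv).

*Proof that* (ii) *implies* (iii) *and* (v). Fix $\varepsilon,\eta>0$. Choose $c>0$ such that $\alpha W\ge4c$ wherever $V\ge\varepsilon$, and put $\lambda=c/(\Gamma+1)$.

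Apply Lemma 5 to the blocks $(im,(i+1)m]$, with $\mathcal F_n=\sigma(\pi_n)$. Put $w_i=ma_{im+1}$ and $V_i=V(Z_{im+1})$. Let $\zeta_i$ be the sum of the first four terms of (4.2), with the gain in $\sigma$ replaced by a constant $a^*>0$. This sequence is stationary, and
$$\mathrm E\zeta_0\le5\kappa_R+4Rb(\infty,m)+c_1Ra^*m\,\mathrm EK_1 .$$
Choose $R$, then $m$, then $a^*$, so that $\mathrm E\zeta_0\le\eta\lambda$. By A1, A2 and B3 there is an $i_0$ such that $\xi_i\le\zeta_i+c$ for $i\ge i_0$, and
$$4cw_{i_0}\le\varepsilon,\qquad256R^2w_{i_0}\le\eta c\varepsilon .$$
For each $I>i_0$, Lemma 3 shows that, with probability at least $1-3\eta$,
$$\sum_{j\le i<I}w_i(\xi_i+D_i-4c)\le\varepsilon-cT(j,I)\qquad(i_0\le j<I). \tag{4.10}$$

Suppose that (4.10) holds. If $V_j<\varepsilon$ for some $j\in[i_0,I)$, sum (4.1) from the last such $j$. This gives
$$V_I\le\varepsilon+4cw_j+\varepsilon\le3\varepsilon.$$
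Otherwise $0\le V_I\le V_{i_0}+\varepsilon-cT(i_0,I)$. By (4.3), the probability of this inequality tends to $0$ as $I\to\infty$.

Within a block, (4.3) bounds the increase of $V$ by a variable tending to $0$ in mean. Hence $\limsup P(V(Z_n)>4\varepsilon)\le3\eta$, which proves (iii). The estimates involve the problem only through $K$, $\alpha$, $\{\varepsilon_n\}$ and a bound for $|Z_1|$. This proves (v).

*Almost sure convergence.* Let $A=\sup na_n<\infty$, so that $jw_j\le A$. Decrease $\lambda$ so that $\lambda A\le\varepsilon$, and use (2.4). Since $\sum w_i^2<\infty$, we can choose $i_0$ so that, with probability at least $1-\eta$, all sums $\sum_{j\le i<I}w_iD_i$ with $j\ge i_0$ are at most $\varepsilon$.

Then, with probability at least $1-2\eta$, (4.10) holds for all $I$ simultaneously, with $2\varepsilon$ in place of $\varepsilon$. On this event $\limsup V_I\le4\varepsilon$. The intermediate times are covered by (4.3), because $K_n/n\to0$ a.s. As $\varepsilon$ and $\eta$ are arbitrary, $Z_n\to0$ a.s.

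*Failure of* C1. By Birkhoff's theorem, some set $C$ has a limiting frequency $\varphi$ that is not a.s. equal to $\mu(C)$. Take $\Phi(x,y)=x-1_C(y)$ on the line, $X_1=0$, and any regular gains. The iterates are bounded, and
$$\sum_{k\le n}a_k\{X_k-1_C(Y_k)\}=X_1-X_{n+1}.$$
By (2.3), $t_n^{-1}\sum_{k\le n}a_kX_k\to\varphi$ a.s. So $X_n$ does not tend to $\mu(C)$ in probability. Thus (v) fails. So does (iv), if we extend the field by the identity in the remaining coordinates.

*Failure of* C2. Now $s>0$. Choose a $(\Pi\otimes\mu)$-null set $S$ with $Q_k(S)\ge s$ for all $k$. Add to $S$ all its preimages under repeated deletion of the first entry of the past. The enlarged set is still null, and the events
$$O_{n,k}=\{(\pi_n,Y_k)\in S\},\qquad n<k,$$
increase with $n$. The events $O_k=\bigcap_{n<k}O_{n,k}$ form a stationary sequence with $P(O_k)\ge s$. Their limiting frequency $\varphi$ therefore satisfies $P(\varphi\ge s)>0$. In the ergodic case this probability is one.

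Put $L=3/s$. For each integer $i\ge(L+1)^2$, apply Lemma 1 to $S$ with $m=i^2$ and $\varepsilon=4^{-i}$. We obtain a predictor with letter map $u_i$ and depth $d_i$.

Divide time into successive epochs indexed by these $i$. Epoch $i$ consists of more than $d_i$ blocks of length $i^2$, with gain $1/i$ and letter map $u_i$. Choose its endpoint $N_i$ so large that
$$N_i\ge2N_{i-1},\qquad N_i\ge(d_{i+1}+1)(i+1)^3. \tag{4.11}$$
These gains are regular. In the first $d_i$ blocks of epoch $i$ take $C_h=\emptyset$. In each later block use the predictor at the start of that block; it is a function of the recorded history.

We have $G_k\ge1_{O_k}-e_k$, where $e_k=1$ in the first $d_i$ blocks and, in a later block $(n,n+i^2]$,
$$e_k=\mu(C_n)+1_{O_{n,k}\cap\{Y_k\notin C_n\}}.$$
The averages of $e_k$ over these later blocks form an initial segment of a stationary sequence with mean less than $4^{-i}$. By the maximal ergodic inequality, all their running averages are at most $2^{-i}$, except with probability $2^{-i}$.

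By (4.11), the initial blocks of the epochs and one unfinished block occupy $o(n)$ of the first $n$ times. The Borel–Cantelli lemma thus gives $n^{-1}\sum_{k\le n}e_k\to0$ a.s. Hence $\liminf n^{-1}\sum_{k\le n}G_k\ge\varphi$ a.s.

Apply Lemma 6. A block of epoch $i$ adds $i$ to $t_n$, but only $3\log i$ to the last sum in (4.6). By (2.3),
$$\liminf t_n^{-1}\log|X_{n+1}|\ge L\varphi-2\quad\text{a.s.}$$
The right side is at least $1$ on $\{\varphi\ge s\}$. This proves the divergence assertion and contradicts (iv). The last sentence of Lemma 6 shows that (v) fails as well. ∎

For power gains, the length of the past needed for a prediction also matters. Define
$$\gamma^*=\inf\{\beta\in(0,1):b(n,\lceil n^\beta\rceil)\to0\},\qquad\inf\emptyset=1 .$$
We consider the following mode of convergence:
$$\frac1n\sum_{k\le n}P(|X_k-\theta_k|>\varepsilon)\to0\quad\text{for every }\varepsilon>0. \tag{4.12}$$

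**THEOREM 2.** *Let $\{Y_n\}$ be strictly stationary and $0<\gamma<1$.*

(i) *If $\gamma>\gamma^*$, then* (4.12) *holds whenever* A1 *and* B1 *to* B3 *hold and $n^\gamma a_n\to1$.*

(ii) *If $\gamma<\gamma^*$, then* (4.12) *fails for some regular gains with $n^\gamma a_n\to1$ and some problem of a class $\mathcal G(L)$ in $\ell^2$.*

PROOF. (i) Choose $\beta<\gamma$ with $b(n,\lceil n^\beta\rceil)\to0$. Apply Lemma 5 with $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$ to the blocks defined by $n_0=1$ and $n_{i+1}=n_i+\lceil n_i^\beta\rceil$.

The weights $w_i=a_{n_i+1}(n_{i+1}-n_i)$ tend to $0$. Hence $\mathrm E\sigma_i\to0$ and $\limsup\mathrm E\xi_i\le5\kappa_R$. Summing the expectations of (4.1) gives
$$\alpha\sum_{i<I}w_i\,\mathrm EW(Z_{n_i+1})\le\mathrm EV(Z_2)+\sum_{i<I}w_i\,\mathrm E\xi_i .$$
Since $R$ is arbitrary, the last assertion of Lemma 5 yields $\sum_{k\le n}a_k\mathrm EW(Z_k)=o(t_n)$. Now $a_k\ge a_n$ for $k\le n$, and $t_n=O(na_n)$. This proves (4.12).

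(ii) Choose $\beta\in(\gamma,\gamma^*)$. There are $c>0$ and large integers $N_i$, with $N_{i+1}\ge10iN_i$, such that
$$b(N_i,m_i)>4c,\qquad m_i=\lceil N_i^\beta\rceil.$$
Lemma 1 gives a predictor of depth at most $N_i$, with letter map $u_i$, whose average score over the next $m_i$ times has mean at least $4c$. Put $L=30/(c(1-\gamma))$.

Define the blocks successively. The block that begins after time $n$ has length $m_i$ and letter map $u_i$ if $N_i/2\le n<4N_i$. Otherwise it has length $\max(2,\lceil n^\beta\rceil)$ and a constant letter map. Its gain is $\min\{(L+1)^{-2},(n+1)^{-\gamma}\}$. Use the $i$-th predictor if $2N_i\le n<3N_i$, and the empty set in all other blocks.

These gains are regular and $n^\gamma a_n\to1$. Since $\beta>\gamma$, the last sum in (4.6) is $o(t_n)$.

For large $i$, the blocks using the $i$-th predictor have total gain at least $N_i^{1-\gamma}/4$. Their gain-weighted average score is at most $1$ and has mean at least $4c$. It is therefore at least $2c$ with probability at least $2c$. Earlier scores contribute only $O(t_{4N_{i-1}})=o(N_i^{1-\gamma})$ to (4.6). Hence, with probability at least $2c$, for all $4N_i\le n\le5N_i$,
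$$\log|X_{n+1}|\ge N_i^{1-\gamma}\Big(\frac{Lc}2-\frac{10}{1-\gamma}-o(1)\Big).$$
The right side tends to infinity, so (4.12) fails. ∎

REMARK. Theorem 2 leaves open the boundary case $\gamma=\gamma^*$. For the single sequence $a_n=1/n$, Theorem 1 gives only a sufficient condition. For Markov chains neither gap occurs.

We call a stationary chain *Harris* if its restriction to some absorbing set of $\mu$-measure one is Harris recurrent. Periodicity is allowed.

**THEOREM 3.** *Let $\{Y_n\}$ be a stationary Markov chain, and fix any regular gains. If the chain is Harris, then* B1 *to* B3 *imply $|X_n-\theta_n|\to0$ in probability. Otherwise convergence in probability fails for $X_1=0$ and some field*
$$\Phi(x,y)=A(y)x-v(y)$$
*on $\ell^2$, where $A(y)$ is diagonal, $A$ and $v$ are bounded, and the mean of $A$ is a positive multiple of the identity.*

PROOF. Let $P^k(y,\cdot)$ denote the transition probabilities. For a Harris chain their Cesàro means converge to $\mu$ in norm for almost every $y$ ([9], Chapter 13). Hence $b(\infty,m)\to0$, and Theorem 1 applies.

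Conversely, if $b(\infty,m)\to0$, these means converge along a subsequence for almost every $y$. The chain is then $\mu$-irreducible on an absorbing set of full measure. An irreducible chain with an invariant probability is recurrent, and it is Harris recurrent on a full absorbing set ([9], Chapters 9 and 10). So a chain that is not Harris violates C1 or C2. The failure of C1 was treated, for arbitrary regular gains, in the proof of Theorem 1.

Suppose that $s>0$. By the Markov property there is a $(\mu\otimes\mu)$-null set $S$ with $P((Y_1,Y_k)\in S)\ge s$ for all $k\ge2$. Choose $N_i$ with $\sum_{k=2}^{N_i}a_k\ge i^2$. Lemma 1 gives finite-valued maps $u_i$ and centred indicators $g_{i,\ell}$ such that
$$\mathrm E\,g_{i,u_i(Y_1)}(Y_k)\ge s/2\qquad(2\le k\le N_i).$$
Put $L=12/s$ and $\kappa=a_1^{-1}(L+1)^{-2}$. In coordinates indexed by the pairs $(i,\ell)$, define
$$\Phi_{i,\ell}(x,y)=\kappa\big\{(1-Lg_{i,\ell}(y))x_{i,\ell}-2^{-i}1_{u_i(y)=\ell}\big\}.$$
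The mean operator is $\kappa I$, and all coordinates of the iterates remain non-negative.

With probability at least $s/4$, the gain-weighted average of $g_{i,u_i(Y_1)}(Y_k)$ over $2\le k\le N_i$ is at least $s/4$. On this event, the inequality (4.9) shows that the coordinate $(i,u_i(Y_1))$ of $X_{N_i+1}$ is at least $\kappa a_12^{-i}e^{\kappa i^2}$. This bound tends to infinity. ∎

## 5. Examples.

**EXAMPLE 1.** The conditions of Theorem 1 hold in each of the following cases.

* The sequence is absolutely regular, in particular uniformly mixing, at any rate. Indeed $b(\infty,m)$ is at most the average of the first $m$ coefficients of absolute regularity.
* The sequence is ergodic and takes countably many values. Here $s_k=0$.
* The sequence is an ergodic sequence in $\mathbf R^M$ plus independent, non-degenerate Gaussian white noise. Again $s_k=0$.

**EXAMPLE 2.** Let $\{Y_n\}$ be a real stationary Gaussian sequence with mean $0$ and variance $1$. Let $\phi$ be the density of the absolutely continuous part of its spectral measure. Then the conditions of Theorem 1 hold if and only if the spectral measure has no atoms and
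$$\int_{-\pi}^{\pi}\log\phi(\omega)\,d\omega>-\infty. \tag{5.1}$$

Without atoms the sequence is ergodic. With an atom, the variance of $n^{-1}\sum Y_k^2$ has a positive limit, so C1 fails. By the Szegő–Kolmogorov theorem, the conditional variance of $Y_k$ given $\pi_0$ is positive for all $k\ge1$ under (5.1), and zero otherwise. Thus $s=0$ or $s=1$, respectively. See [12] for these classical facts.

Suppose in particular that the spectrum lies in $\{|1-e^{i\omega}|\le\frac12\}$. The density may be smooth, so that correlations decay faster than any power. On this set
$$e^{ik\omega}=\sum_{j\ge0}\binom{k+j-1}{j}(1-e^{-i\omega})^j.$$
The terms with $j<n$ predict $Y_k$ from $n$ past values, with root mean square error at most $4^k(2/3)^n$.

Let $m=\lceil n^\beta\rceil$ with $\beta<1$, and take intervals of radius $(3/4)^n$ about the first $m$ predictions. Their union contains $Y_1,\dots,Y_m$ with probability tending to one, while its $\mu$-measure tends to zero. Hence $\gamma^*=1$, and Theorem 2(ii) applies to every $\gamma<1$.

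**EXAMPLE 3.** Let the coordinates of $Y_n\in\{-1,1\}^{\mathbf N}$ be independent stationary symmetric two-state chains with one-step correlation $\rho\in(0,1)$. The chain $\{Y_n\}$ is reversible, and its maximal correlation at lag $k$ is $\rho^k$.

The frequency of coordinates on which $Y_0$ and $Y_k$ agree is a.s. $(1+\rho^k)/2$. Under $\mu\otimes\mu$ it is $1/2$. Hence $s=1$. However small $\rho$ is, Theorem 3 gives a non-convergent affine problem for every regular gain sequence.

**EXAMPLE 4.** Every $\gamma_0\in(0,1)$ occurs as $\gamma^*$. Let $U_k^i,S_k^i$ be independent and uniform on $\mathbf R/\mathbf Z$. Put $n_i=2^i$, $m_i=\lceil n_i^{\gamma_0}\rceil$ and
$$Y_k=\big(U_k^i,\ S_k^i,\ U_{k+m_i}^i+S_{k-n_i}^i\big)_{i\ge1}.$$
For $k>n$, the observations $Y_1,\dots,Y_n$ determine $U_k^i$ if $m_i+n_i<k\le n+m_i$. If this holds for no $i$, then $Y_k$ is independent of them.

Thus only times $k\le n+\lceil n^{\gamma_0}\rceil$ are predictable, and $b(n,\lceil n^\beta\rceil)\to0$ for $\beta>\gamma_0$. On the other hand, $b(2n_i,m)=1$ for $m\le m_i$. Hence $\gamma^*=\gamma_0$.

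**EXAMPLE 5.** Some regularity in $x$, such as B2(iii), is needed for every stationary sequence that is not independent, even on the line. Fix regular gains with $a_1\le1$.

Dependence provides a finite letter map $u$, an integer $r$, and a function $\psi(h,\ell)$ of the last $r$ letters of a word $h$ and one new letter $\ell$, such that
$$\int\psi(h,u(y))\,\mu(dy)=0\ \text{ for all }h,\qquad\mathrm E\,\psi\big((u(Y_1),\dots,u(Y_r)),u(Y_{r+1})\big)=c>0.$$
Put $\psi=0$ for shorter words, and discard letters of probability zero. Choose a function $v$ of the letter that has mean zero, takes distinct non-zero values, and satisfies $|v|\le c/2$.

Let $x_\emptyset=0$. For a word $h$ of length $n-1$ put
$$x_{h\ell}=(1-a_n)x_h+a_n\{\psi(h,\ell)+\tau_hv(\ell)\}.$$
Choose the numbers $\tau_h\in(0,1)$ one at a time so that all the points $x_h$ are distinct. Only finitely many values are excluded at each step.

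Define $g(x_h,y)=\psi(h,u(y))+\tau_hv(u(y))$, and $g=0$ elsewhere. The Borel field $\Phi=x-g$ has bounded noise and $M(x)=x$. Starting from $X_1=0$, the iterates are bounded and satisfy
$$\mathrm EX_{n+1}\ge(1-a_n)\mathrm EX_n+a_nc/2\qquad(n>r).$$
They therefore do not converge to $0$ in probability.
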